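# The Price of Ignoring Time Order in Adaptive Density Estimation under ϕ-Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract** The BlockShrink density estimator for ϕ-mixing observations has a threshold that contains the sum $B$ of the mixing coefficients. We prove that no symmetric function of the sample can dispense with this constant. None attains, for every $B$, the minimax $L_2$ rates on two Sobolev balls of different orders above $1/2$, uniformly over the processes whose mixing sum is at most $B$. If the dates of $d_n$ observations may also be used, this becomes possible if and only if $d_n/\log n\to\infty$. Given a bound $n^{o(1)}$ on $B$, we find, for every number of dates, the exact order of the resulting loss on independent data. For the Haar basis we also find the critical constant: a symmetric estimator with oracle constant $K\ge1$ on independent data can keep the minimax rates if $2(B-1)<K$, and cannot if $2(B-1)>K$.

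## 1 Introduction

Wavelet thresholding estimates a density of unknown regularity by discarding the empirical coefficients that do not rise above the noise. Treating the coefficients in groups avoids the logarithmic loss of term-by-term rules. This idea, due to Efroimovich [9] for Fourier series, led to the global thresholding of Kerkyacharian et al. [15] and to the block rules of Hall et al. [12] and Cai [7].

For dependent data the noise level is itself unknown. The procedures of Tribouley and Viennet [21], Comte and Merlevède [8], and Gannaz and Wintenberger [11] are tuned with constants that measure the dependence. The same holds for the BlockShrink estimator of Badaoui and Rhomari [2]. They obtain the rate $n^{-2s/(2s+1)}$ on Sobolev balls of order $s>1/2$ under arithmetic ϕ-mixing, with a threshold that contains $B=\sum_{l\ge0}\phi(l)$.

Two ways of avoiding such constants are known. One can impose bounds on the bivariate densities, as Asin and Johannes [1] do. One can also use the order of the observations, as in the modified cross-validation of Hart and Vieu [14] and the block resampling of Lerasle [16]. We know of no earlier lower bound showing that the constant cannot simply be calibrated from the empirical coefficients.

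Our purpose is to prove such a bound and to measure how much of the time order is needed. Suppose that an estimator sees the unordered sample and the dates of $d$ observations. Suppose also that it must be rate optimal on one Sobolev ball when the mixing sum is at most $q=n^{o(1)}$. We show that its best possible risk on *independent* data, over a ball of lower order $s>1/2$, has the exact order

$$\left[\frac1n\left(1+\frac{q\log n}{d+\log n}\right)\right]^{\frac{2s}{2s+1}}.$$

For $d=0$, this means that BlockShrink with a threshold set for the worst admissible dependence cannot be improved by more than a constant factor.

The lower bound rests on a geometrically ϕ-mixing process whose unordered sample is exactly a mixture of independent samples. This is a version, for time series of fixed length, of the classical confounding of clustering with heterogeneity (Feller [10], Bartlett [3]). A similar difficulty is familiar in regression with correlated errors [18]. Trading the risk in one model against the risk in another follows Brown and Low [6]. Liu and Gao [17] use that approach for unknown regularity and contamination.

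Section 2 fixes the basis and the function classes. Section 3 defines the estimators and states the results, and Sect. 4 proves them.

## 2 Wavelets and Sobolev Balls

We identify $[0,1)$ with the circle, and write $|x-y|$ for its distance and $\|\cdot\|$ for the $L_2$ or Euclidean norm. Let $\psi$ be a bounded, compactly supported orthonormal wavelet whose moments of orders $0,\dots,N$ vanish. The constant $1$ and the periodized functions $\psi_{jk}$, $j\ge0$, $0\le k<2^j$, form an orthonormal basis. There is a constant $C_0\ge1$ such that

$$\Big|\sum_k\psi_{jk}(x)\psi_{jk}(y)\Big|\le C_02^j\,\mathbf 1\{|x-y|\le C_02^{-j}\}.\tag{1}$$

Put $f_j=\sum_k\langle f,\psi_{jk}\rangle\psi_{jk}$ and $|f|_s^2=\sum_j2^{2js}\|f_j\|^2$. Throughout, $L>0$ is fixed and $1/2<s<N+1$. We set

$$\mathcal F(s)=\{f\text{ a probability density}:|f|_s\le L\},\qquad \alpha_s=\frac{2s}{2s+1}.$$

By (1), $\|f_j\|_\infty\le(C_02^j)^{1/2}\|f_j\|$, so $\mathcal F(s)$ is uniformly bounded. For independent observations, the minimax squared $L_2$ risk on $\mathcal F(s)$ has order $n^{-\alpha_s}$ [13, Chap. 10].

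## 3 Dated Estimators and the BlockShrink Threshold

We observe $X_1,\dots,X_n$ from a strictly stationary process with marginal density $f$. Its mixing coefficients are $\phi(0)=1$ and

$$\phi(l)=\sup\{|\mathbb P(F\mid A)-\mathbb P(F)|:\ A\in\sigma(X_i,i\le0),\ \mathbb P(A)>0,\ F\in\sigma(X_i,i\ge l)\}.$$

Let $\mathcal P(B)$ be the class of processes with $\sum_{l\ge0}\phi(l)\le B$. Thus $\mathcal P(1)$ consists of the independent sequences. For an estimator $T$, let $R_n(T;s,B)$ be the supremum of $\mathbb E\|T-f\|^2$ over the processes in $\mathcal P(B)$ with $f\in\mathcal F(s)$.

We call $T$ **$d$-dated** if it is a measurable function of

$$U,\qquad \sum_{i=1}^n\delta_{X_i},\qquad (X_i)_{i\in I}.$$

Here $U$ is an auxiliary variable independent of the sample, and $I=I(U)\subset\{1,\dots,n\}$ has at most $d$ elements. A $0$-dated estimator is called **symmetric**. Every function of the coefficients $\hat\beta_{jk}=n^{-1}\sum_i\psi_{jk}(X_i)$ is symmetric. Tuning it by leave-one-out or randomly split cross-validation keeps it symmetric.

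We now define a $d$-dated BlockShrink estimator. Let the integer $q\ge1$ be a bound for $B$, and put $p=\min(\lfloor d/2\rfloor,\lfloor q\log n\rfloor)$. If $p=0$, set $\hat B=q$. Otherwise draw $l_1,\dots,l_p$ independently and uniformly from $\{1,\dots,q\}$, put $t_i=1+(i-1)\lfloor n/p\rfloor$, and set

$$V=\sum_{i=1}^p\mathbf 1\{|X_{t_i}-X_{t_i+l_i}|\le1/q\},\qquad \hat B=\min\Big\{q,\ 1+\frac qp(V+\log n)\Big\}.$$

Let $j_0$ be the least integer with $2^{j_0}\ge C_0q$, and $j_1$ the largest with $2^{j_1}\le\sqrt n$. Writing $\hat f_j=\sum_k\hat\beta_{jk}\psi_{jk}$, define

$$\hat f=1+\sum_{j<j_0}\hat f_j+\sum_{j=j_0}^{j_1}\hat f_j\,\mathbf 1\{\|\hat f_j\|^2\ge\kappa2^j\hat B/n\}.\tag{2}$$

This is BlockShrink with one block per level and threshold $(\kappa\hat B/n)^{1/2}$.

The main result is the following lower bound.

**Theorem 1** *There are $c>0$ and $n_0$, depending only on $s,L,\psi$, with the following property. Let $n\ge n_0$ and $2\le2v\le B\le n^{1/5}$. There is a stationary process $P$, with uniform marginal density and $\phi(l)\le(1-1/B)^l$, such that every $d$-dated estimator $T$ with $dv\le B\log n$ satisfies*

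$$R_n(T;s,1)+e^{6dv/B}\,\mathbb E_P\|T-1\|^2\ge c\,(v/n)^{\alpha_s}.\tag{3}$$

The process $P$ belongs to $\mathcal P(B)$. For fixed $B$, it satisfies the arithmetic mixing condition of [2] for every exponent, with a constant free of $n$. As usual in minimax theory, $P$ itself depends on $n$. Our negative results therefore concern maximal risks over a mixing class, not one process fixed for all $n$.

**Theorem 2** *There are $\kappa$ and $n_0$, depending only on $\psi$, such that for $n\ge n_0$, $d\ge0$ and $1\le B\le q\le n^{1/(2N+5)}$, the estimator (2) satisfies*

$$R_n(\hat f;s,B)\le C\left[\frac1n\Big(B+\frac{q\log n}{d+\log n}\Big)\right]^{\alpha_s}$$

*for every $s\in(1/2,N+1)$, where $C$ depends only on $s,L,\psi$.*

**Corollary 1** *Let $1/2<s<s'<N+1$, and let $q_n$ be positive integers with $\log q_n=o(\log n)$. Suppose that $T_n$ is $d_n$-dated and $R_n(T_n;s',q_n)=O((q_n/n)^{\alpha_{s'}})$. Then, for all large $n$,*

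$$R_n(T_n;s,1)\ge c\left[\frac1n\Big(1+\frac{q_n\log n}{d_n+\log n}\Big)\right]^{\alpha_s},$$

*where $c>0$ depends only on $s,s',L,\psi$. The estimator (2) satisfies the hypothesis and attains this bound up to a constant factor.*

**Corollary 2** *There exist $d_n$-dated estimators with $R_n(T_n;s,B)=O(n^{-\alpha_s})$ for every $s\in(1/2,N+1)$ and every fixed $B$ if and only if $d_n/\log n\to\infty$. The condition remains necessary if only two values of $s$ are considered.*

*Moreover, if $T_n$ is symmetric and $R_n(T_n;s,1)=O(n^{-\alpha_s})$ for one $s$, then for some fixed $B$ its maximal risk over $\mathcal P(B)$ at the uniform density is at least $n^{-\alpha_s}$ for all large $n$.*

For the Haar basis ($N=0$), the value of $B$ at which symmetric estimators fail can be computed. The balls $\mathcal F(s)$ then contain step functions, and the lower bound uses them. Let $\Pi_j$ be the projection on the functions that are constant on the $2^j$ dyadic intervals. Call $(T_n)$ **$K$-efficient** if, for independent observations and each $s\in(1/2,1)$,

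$$\mathbb E\|T_n-f\|^2\le K\min_{j\ge0}\big(\|f-\Pi_jf\|^2+2^j/n\big)+o(n^{-\alpha_s})$$

uniformly over $f\in\mathcal F(s)$.

**Theorem 3** *Let $\psi$ be the Haar wavelet, and fix $K\ge1$ and $B\ge1$.*

*(i) If $2(B-1)>K$, every symmetric $K$-efficient sequence has maximal risk over $\mathcal P(B)$ at the uniform density at least $n^{-1/2-o(1)}$.*

*(ii) If $2(B-1)<K$, some symmetric $K$-efficient sequence satisfies $R_n(T_n;s,B)=O(n^{-\alpha_s})$ for all $s\in(1/2,1)$.*

For $K=1$ the critical value is $\sum_{l\ge1}\phi(l)=1/2$. We do not treat the case $2(B-1)=K$.

The proofs rely on three propositions. The first two concern the following **run process**. Let $B>1$ and let $\nu$ be a law on densities. Cut $\mathbb Z$ between consecutive integers independently with probability $1/B$, and call the resulting intervals runs. Give the runs independent labels $h\sim\nu$. Given the runs and labels, draw the $X_i$ independently, each with the density that labels its run.

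**Proposition 1** *The run process is stationary, has marginal density $\int h\,\nu(dh)$, and satisfies $\phi(l)\le(1-1/B)^l$. Let $m\ge1$ and $a=1/B$, and let $M$ have the law*

$$\mathbb P(M=i)=\binom{m+i-1}{m}a^{i-1}(1-a)^{m+1},\qquad i\ge1.$$

*Given $M$, let $(W_1,\dots,W_M)$ be uniform on the simplex and, independently, let $h_1,\dots,h_M$ be independent with law $\nu$. Then $\sum_{i\le m}\delta_{X_i}$ has the same law as for $m$ conditionally independent draws from*

$$g=\sum_{i=1}^MW_ih_i.\tag{4}$$

**Proposition 2** *Let $\nu=(1-\eta)\delta_1+\eta\nu_1$, where $0<\eta\le1/2$ and $\delta_1$ is the point mass at the uniform density. Let $I\subset\{1,\dots,n\}$ have $d\le n/2$ elements, and put $m=n-d$. Let $\Lambda$ be the product of the uniform law on $[0,1)^d$ and the law of $\sum_{i\le m}\delta_{X_i}$ under the run process. Then the law of $\big((X_i)_{i\in I},\sum_{i\notin I}\delta_{X_i}\big)$ is bounded below by $(1-\eta)^{3d}\Lambda_I$, for a probability measure $\Lambda_I$ with*

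$$\|\Lambda_I-\Lambda\|_{TV}^2\le C\,\eta d^2B^3\,\frac{\log^2n}{n}.$$

*The constant $C$ is absolute.*

**Proposition 3** *Consider a process in $\mathcal P(B)$ with $f\in\mathcal F(s)$, and an integer $q$ with $B\le q\le n^{1/5}$. Let $e_1,\dots,e_D$ be orthonormal with $\|e_k\|_\infty^2\le C_0\sqrt n$. Let $S(m)\in\mathbb R^D$ have coordinates $S_k(m)=\sum_{i\le m}(e_k(X_i)-\mathbb Ee_k(X_i))$.*

*(a) For $r\ge1$ and $n^{19/20}\le m\le n$, with $C_r$ depending only on $r$ and $C_0$,*

$$\big(\mathbb E\|S(m)\|^{2r}\big)^{1/r}\le C_r\,m\,\big(D+q^{-1}\mathbb E\|S(q)\|^2\big).$$

*(b) Suppose that $w\ge1$, $Dw\le n^{19/20}$, and $\mathbb E\|S(m)\|^2\le mDw$ both for $m=q$ and for $n^{19/20}\le m\le n$. Put $Z=\|S(n)\|/n$. For $\varepsilon,\delta>0$, $n\ge n_0(\varepsilon)$ and any event $\Omega$ of probability at most $1/n$,*

$$\mathbb E\big[Z^2\,\mathbf 1_{\Omega\cup\{Z^2>(1+\varepsilon)Dw/n\}}\big]\le CB\,n^{\delta-1},$$

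*where $C$ depends only on $\varepsilon,\delta,s,L,\psi$.*

## 4 Derivations

The constants $c,C$ may change from line to line. Unless $B$ is declared fixed, they do not depend on $n,B,q,d,v$.

We use the standard inequalities $\beta\le\phi$ and $\rho\le2\phi^{1/2}$ between mixing coefficients [5]. The first says that a past and a future at distance $l$ have a joint law within $\phi(l)$ of the product law in total variation. Since $\phi$ is nonincreasing, $\phi(l)\le B/l$ on $\mathcal P(B)$.

**Proof of Proposition 1** Stationarity and the marginal density follow from the construction. Let $E$ be the event that a cut occurs between times $0$ and $l$. For $F\in\sigma(X_i,i\ge l)$, both $E$ and $F\cap E$ are independent of $\sigma(X_i,i\le0)$. For $A$ in the latter field,

$$\mathbb P(F\mid A)-\mathbb P(F)=\mathbb P(F\setminus E\mid A)-\mathbb P(F\setminus E).$$

Both terms on the right lie in $[0,(1-a)^l]$, which proves the mixing bound.

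Now sample $m$ times from (4), and count how often each component is used. Given $M=i$, the Dirichlet integral shows that the vector of counts is uniform over its $\binom{m+i-1}{m}$ possible values. Let $\ell_1,\dots,\ell_b$ be positive integers with sum $m$. The nonzero counts, read in order, equal $(\ell_1,\dots,\ell_b)$ with probability

$$\sum_{i\ge b}\binom ib a^{i-1}(1-a)^{m+1}=a^{b-1}(1-a)^{m-b}.$$

This is also the probability that the runs divide $\{1,\dots,m\}$ into successive pieces of lengths $\ell_1,\dots,\ell_b$. In both models the groups then receive independent labels with law $\nu$, and the observations are drawn independently from these labels. ∎

**Proof of Proposition 2** Runs are understood as their traces on $\{1,\dots,n\}$.

*1. Resetting labels.* Let $I^+$ be the set of times within distance $1$ of $I$. Modify the process by resetting to $1$ the labels of all runs that meet $I^+$. Given the cuts, this amounts to conditioning on an event of probability at least $(1-\eta)^{3d}$. Hence the law $\Lambda_I$ of the data in the modified process satisfies the stated minorization. Under $\Lambda_I$, the vector $(X_i)_{i\in I}$ is uniform and independent of the other observations.

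Number the times outside $I$ as $1,\dots,m$. Keep the cut indicators between times that were adjacent, and put fresh independent indicators at the other junctions. Let $J$ be the image of $I^+\setminus I$, so that $|J|\le2d$. The old runs that avoid $I^+$ are exactly the new runs that avoid $J$. It remains to compare the unordered sample of a run process of length $m$ with the one obtained by resetting the runs that meet $J$.

*2. An entropy bound.* Condition on the new cuts. Let $m_\ell$ be the number of runs of length $\ell$, of which $y_\ell$ meet $J$. In both models, the law of the unordered sample is determined in the same way by the numbers $A_\ell$ of runs of length $\ell$ whose label comes from $\nu_1$. These numbers are independent. Their laws are $\mathrm{Bin}(m_\ell-y_\ell,\eta)$ with resetting and $\mathrm{Bin}(m_\ell,\eta)$ without it.

Since $\binom{x-y}{A}/\binom xA=\binom{x-A}{y}/\binom xy\le(1-A/x)^y$, Jensen's inequality gives

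$$\mathrm{KL}\big(\mathrm{Bin}(x-y,\eta)\,\|\,\mathrm{Bin}(x,\eta)\big)\le y\log\frac{1-\eta(x-y)/x}{1-\eta}\le\frac{2\eta y^2}{x}.$$

Let $\ell(i)$ be the length of the run containing $i$. Summing over the lengths that occur and averaging over the cuts, we obtain

$$\mathrm{KL}(\Lambda_I\,\|\,\Lambda)\le2\eta\,\mathbb E\sum_\ell\frac{y_\ell^2}{m_\ell}\le4\eta d\sum_{i\in J}\mathbb E\frac1{m_{\ell(i)}}.\tag{5}$$

*3. Runs of equal length.* Close $\{1,\dots,m\}$ into a cycle with one more independent cut indicator, and write $\mathbb P^\circ,\mathbb E^\circ$ for this model. Its longest run satisfies $\mathbb P^\circ(\ell_{\max}>t)\le m(1-1/B)^t$ for integers $t$. By rotation invariance,

$$\mathbb E^\circ\frac1{m_{\ell(i)}}=\frac1m\,\mathbb E^\circ\sum_\ell\ell\,\mathbf 1\{m_\ell\ge1\}\le\frac{\mathbb E^\circ\ell_{\max}^2}{m}\le\frac{CB^2\log^2n}{n}.$$

The linear model is the cyclic one conditioned on an event of probability $1/B$. Each expectation in the last sum of (5) is therefore at most $CB^3n^{-1}\log^2n$. Pinsker's inequality finishes the proof. ∎

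**Proof of Proposition 3** We need the following case of Shao's Rosenthal inequality [20, Theorem 1.1]. The series $\sum_i\rho(2^i)$ and $\sum_i\rho^{2/r}(2^i)$ in his statement are uniformly bounded here, because $\rho\le2\phi^{1/2}$.

**Lemma 1 (Shao)** *For $r\ge2$ there is $C_r$ such that every centered stationary real sequence $(Y_i)$ with $\phi(l)\le2/l$ for $l\ge1$ satisfies*

$$\mathbb E|Y_1+\dots+Y_m|^r\le C_r\big(m^{r/2}(\mathbb EY_1^2)^{r/2}+m\,\mathbb E|Y_1|^r\big).$$

The lemma applies to sums over consecutive blocks of any fixed length at least $B$. With blocks of length $\lceil B\rceil$ and $r=2$, bounding the incomplete block by the triangle inequality, it gives

$$\operatorname{Var}\Big(\sum_{i\le m}e(X_i)\Big)\le CmB\|f\|_\infty\|e\|^2\qquad(m\ge B,\ e\in L_2).\tag{6}$$

*(a)* We may assume $r\ge20$. Use blocks of length $q$ and the exponent $2r$. Each block sum, including the incomplete one, is bounded by $Cqn^{1/4}\le Cn^{9/20}$. Hence

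$$\big(\mathbb E|S_k(m)|^{2r}\big)^{1/(2r)}\le C_r\Big[\big(mq^{-1}\mathbb ES_k(q)^2\big)^{1/2}+n^{1/40+9/20}\Big].$$

The last power of $n$ is at most $m^{1/2}$. Square, sum over $k$, and apply Minkowski's inequality in $L_r$.

*(b)* Put $\sigma^2=Dw/n$ and $H=\lceil n^{1/40}\rceil$, so that $H^2\sigma^2\le C$. Fix $\gamma\in(0,1/2)$ with $(\sqrt{1+2\gamma}+\sqrt{3\gamma})^2\le1+\varepsilon$. Divide the sample into $H$ stretches of nearly equal length. Split each into a long interval followed by a short one of length $\lfloor\gamma n/H\rfloor$. For large $n$, all these intervals have length at least $n^{19/20}$.

Let $G_1,\dots,G_H$ be the contributions to $S(n)/n$ of either the long intervals or the short ones. Then $\sum_i\mathbb E\|G_i\|^2\le\tau\sigma^2$, with $\tau=1$ and $\tau=\gamma$ respectively. The joint law of the $G_i$ is within $CH^2B/n$ of the product law in total variation.

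Work under the product law. By (a), each $\|G_i\|^2$ has $L_r$ norm at most $C_r\sigma^2/H$. The Marcinkiewicz–Zygmund inequality with exponent $80$ gives

$$\mathbb P\Big(\sum_i\|G_i\|^2>(\tau+\gamma)\sigma^2\Big)\le CH^{-40}\le C/n.$$

Applying (6) conditionally on $G_{i'}$ gives

$$\mathbb E\Big(\sum_{i\ne i'}\langle G_i,G_{i'}\rangle\Big)^2=2\sum_{i\ne i'}\mathbb E\langle G_i,G_{i'}\rangle^2\le\frac{CB\sigma^2}{n}.$$

Now use Chebyshev's inequality and return to the true law. We get $\|\sum_iG_i\|^2\le(\tau+2\gamma)\sigma^2$ outside an event of probability at most $CB/(n\sigma^2)$.

By the choice of $\gamma$, the event in (b) therefore has probability at most $CB/(n\sigma^2)$. By Hölder's inequality and (a), the required expectation is at most

$$C_r\,\sigma^2\Big(\frac{B}{n\sigma^2}\Big)^{1-1/r}\le C_r\,Bn^{1/r-1}.$$

Take $r>\max(1,1/\delta)$. ∎

**Proof of Theorem 1** All terms $o(1)$ below are uniform in $B,v,d,I$ and $T$.

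*1. The process.* Fix a $C^\infty$ probability density $\chi$ with support in $(0,1)$. For $D\ge2$ and $z$ on the circle, let $h_z$ be the periodization of $D\chi(D(\cdot-z))$. Let $\nu_1$ be the law of $h_z$ for uniform $z$, and put $\eta=v/B$. Let $P$ be the run process with $\nu=(1-\eta)\delta_1+\eta\nu_1$. By Proposition 1, it has a uniform marginal and satisfies the mixing bound.

We claim that

$$|h_z|_s^2\le CD^{2s+1}.\tag{7}$$

The levels with $2^j\le D$ contribute at most $D^{2s}\|h_z\|^2\le CD^{2s+1}$. If $2^j>D$, at most $C2^j/D$ coefficients are nonzero. By Taylor's formula and the vanishing moments, each is at most $C2^{-j/2}D(D2^{-j})^{N+1}$. The energy of that level is thus at most $CD(D2^{-j})^{2N+2}$, and (7) follows because $s<N+1$.

*2. The random density.* Let $g$ be given by (4) with $m=n-d$. The variable $M-1$ has mean $(m+1)/(B-1)$ and variance at most twice its mean. Hence $n/(4B)\le M\le4n/B$ with probability $1-o(1)$. Condition on such a value of $M$. Then $\eta/M\asymp v/n$, and $\eta M\ge1$ for large $n$.

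The functions $h_i-1$ are independent and centered, and $\mathbb E\sum_iW_i^2=2/(M+1)$. Therefore

$$\mathbb E\|g-1\|^2=\frac{2\eta(D\|\chi\|^2-1)}{M+1}\asymp\frac{vD}{n},\qquad\mathbb E|g|_s^2\le\frac{CvD^{2s+1}}n.\tag{8}$$

Independent centered vectors in a Hilbert space satisfy $\mathbb E\|\sum\xi_i\|^4\le\sum\mathbb E\|\xi_i\|^4+3(\sum\mathbb E\|\xi_i\|^2)^2$. Apply this given $W$, and use $\mathbb EW_i^4\le24/M^4$, to get

$$\mathbb E\|g-1\|^4\le C\Big(\frac{\eta D^2}{M^3}+\frac{\eta^2D^2}{M^2}\Big)\le C\Big(\frac{vD}n\Big)^2.$$

By the Paley–Zygmund inequality, $\|g-1\|^2\ge\Delta:=c_1vD/n$ with conditional probability at least $p_0$. The constants $c_1,p_0>0$ depend only on $\chi$.

Choose $D=c_2(n/v)^{1/(2s+1)}$, with $c_2$ so small that (8) gives $\mathbb P(|g|_s>L\mid M)\le p_0/2$. For large $n$ we have $D\ge2$, and $\Delta=c_1c_2(v/n)^{\alpha_s}$. The event

$$\mathcal G=\{n/(4B)\le M\le4n/B,\ \ g\in\mathcal F(s),\ \ \|g-1\|^2\ge\Delta\}$$

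then has probability at least $p_0/4$.

*3. The two risks.* Enlarging $I$ if necessary, assume $|I|=d$. Then $T$ is a function of $U$ and of the pair in Proposition 2. Let $A=\{\|T-1\|^2\ge\Delta/4\}$. Let $\pi$ be the probability of $A$ when that pair has law $\Lambda$ and is independent of $U$.

Since $\eta d\le\log n$ and $d\le B\log n$, the bound in Proposition 2 is at most $CB^4n^{-1}\log^4n=o(1)$. Also $(1-\eta)^{-3d}\le e^{6dv/B}$. Applying the proposition for each value of $U$ gives

$$e^{6dv/B}\,\mathbb E_P\|T-1\|^2\ge\frac\Delta4\,(\pi-o(1)).\tag{9}$$

Next draw $g$, and then $n$ independent observations from $g$. If the $d$ dated observations are replaced by independent uniform variables, the data have law $\Lambda$, by Proposition 1. The event $\mathcal G\setminus A$ then has probability at least $p_0/4-\pi$. By (8) and $s>1/2$, the replacement changes this probability by at most

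$$d\,\mathbb E\big[\mathbf 1_{\mathcal G}\|g-1\|\big]\le Cd(v/n)^{1/4}\le Cn^{-1/20}\log n.$$

On $\mathcal G\setminus A$ we have $g\in\mathcal F(s)$ and $\|T-g\|^2\ge\Delta/4$. Consequently

$$R_n(T;s,1)\ge\frac\Delta4\Big(\frac{p_0}4-\pi-o(1)\Big).\tag{10}$$

Adding (9) and (10) proves (3). ∎

**Proof of Theorem 2** Put

$$B^*=B+\frac{q\log n}{d+\log n},\qquad u=\sum_{l=1}^q\mathbb P(|X_0-X_l|\le1/q).$$

Comparison with the product law gives $u\le\min(q,B+2\|f\|_\infty)$.

*1. The estimated constant.* We claim that

$$\mathbb E\hat B\le CB^*,\qquad\mathbb P(\Omega)\le1/n,\quad\text{where }\Omega=\{1+u>4\hat B\}.\tag{11}$$

This is immediate if $p=0$. Otherwise $\mathbb EV=pu/q$, so

$$\mathbb E\hat B\le\min\{q,\,1+u+q\log n/p\}\le CB^*.$$

Successive pairs of dates are at least $n/(2p)$ apart. Each indicator in $V$ thus has conditional mean at least $u/q-2pq/n$, given the preceding ones. Since $2p^2q/n\le1$ for large $n$, successive conditioning gives

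$$\mathbb Ee^{-V}\le\exp\Big(\frac12-\frac{pu}{2q}\Big).$$

By Markov's inequality, $u\le(2q/p)(V+2\log n)$ with probability at least $1-1/n$. Together with $1+u\le2q$, this proves (11).

*2. The noise at one level.* Let $Z_j=\|\hat f_j-f_j\|$ and $\lambda_j^2=\kappa2^j\hat B/n$. By (6), $\mathbb EZ_j^2\le C2^jB/n$ for every $j$.

For $j_0\le j\le j_1$, apply Proposition 3 to the system $(\psi_{jk})_k$. Centering does not increase the second moment, so (1) and $C_02^{-j}\le1/q$ give

$$\mathbb E\|S(q)\|^2\le C_02^jq(1+2u).$$

By part (a), the hypotheses of part (b) hold with $w=C_*(1+u)$, where $C_*\ge1$ depends only on $\psi$. Take $\kappa=32C_*$, $\varepsilon=1$ and $\delta=1/(2N+6)$. Outside $\Omega$ we have $2\cdot2^jw/n\le\lambda_j^2/4$. Hence

$$\mathbb E\big[Z_j^2\,\mathbf 1\{Z_j>\lambda_j/2\}\big]\le CBn^{\delta-1}.\tag{12}$$

*3. The risk.* The loss at a thresholded level is at most $2Z_j^2+2\lambda_j^2$. It is also at most $\|f_j\|^2+Z_j^2\mathbf 1\{Z_j>\lambda_j/2\}$. Indeed, if the level is kept and $Z_j\le\lambda_j/2$, then $Z_j\le\|f_j\|$. Combining these bounds with (11) and (12) gives

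$$\mathbb E\|\hat f-f\|^2\le C\Big[\frac{qB}n+\sum_{j\ge0}\min\Big(\frac{2^jB^*}n,2^{-2js}\Big)+Bn^{\delta-1}\log n+n^{-s}\Big].$$

The series is $O((B^*/n)^{\alpha_s})$, and $n^{-s}\le n^{-\alpha_s}$. The two other terms are at most a constant times

$$\frac Bn\,n^{1/(2N+5)}\le\frac Bn\Big(\frac nB\Big)^{1/(2N+4)}\le\Big(\frac Bn\Big)^{\alpha_s}.\qquad∎$$

**Proof of Corollary 1** Put $\delta=\alpha_{s'}-\alpha_s$ and

$$v=\frac{\delta}{12}\,\frac{q_n\log n}{d_n+\log n}.$$

If $v<1$, the claim follows from the minimax bound for independent data. If $v\ge1$, Theorem 1 applies with $B=q_n$ for large $n$. The uniform density lies in $\mathcal F(s')$, so the second term of (3) is at most $n^{\delta/2-\alpha_{s'}+o(1)}=o(n^{-\alpha_s})$. This proves the lower bound. Attainment follows from Theorem 2 with $B=q_n$ and with $B=1$. ∎

**Proof of Corollary 2** If $d_n/\log n\to\infty$, use (2) with $q_n=\lceil\min(d_n/\log n,\log n)\rceil$. Every fixed $B$ is eventually below $q_n$, and Theorem 2 bounds the risk by $C((B+1)/n)^{\alpha_s}$.

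Conversely, suppose that $R_n(T_n;s,1)\le Kn^{-\alpha_s}$ for large $n$, and that $d_n\le A\log n$ along a subsequence. Fix $v\ge1$ with $cv^{\alpha_s}\ge K+1$, where $c$ is the constant in (3). Given $s'>s$, fix $0<\delta<\alpha_{s'}-\alpha_s$ and $B\ge\max(2v,6Av/\delta)$. Along the subsequence, (3) gives

$$\mathbb E_P\|T_n-1\|^2\ge e^{-6d_nv/B}n^{-\alpha_s}\ge n^{-\alpha_s-\delta}.$$

Thus $R_n(T_n;s',B)$ is not $O(n^{-\alpha_{s'}})$. Taking $d_n=0$ in the first inequality gives the last assertion. ∎

**Proof of Theorem 3** Here $B$ and $K$ are fixed.

*(i)* Fix $s\in(1/2,1)$, and let $D$ be the largest power of two with $3(B-1)D^{2s+1}\le L^2n$. Let $P$ be the run process whose labels are $D$ times the indicator of a uniformly chosen dyadic interval of length $1/D$. Take $g$ as in (4), with $m=n$. Then

$$\|g-1\|^2=(D-1)\sum_iW_i^2+\sum_{i\ne i'}W_iW_{i'}\big(D\,\mathbf 1\{h_i=h_{i'}\}-1\big).$$

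Given $W$, the second sum is centered with variance at most $2D(\sum_iW_i^2)^2$. We have $M(B-1)/n\to1$ in probability. Representing the $W_i$ as normalized exponential variables also gives $M\sum_iW_i^2\to2$ in probability. Hence

$$n\|g-1\|^2/D\to2(B-1)\quad\text{in probability.}$$

Since $|g|_s^2\le D^{2s}\|g-1\|^2$, the event $\{g\in\mathcal F(s)\}$ has probability tending to one. The density $g$ is constant on the $D$ intervals, and $D/n\asymp n^{-\alpha_s}$. On this event, $K$-efficiency therefore bounds the risk of $T_n$ at $g$ by $(K+o(1))D/n$.

By Proposition 1, $T_n$ has the same law under $P$ as under the mixture. Minkowski's inequality, applied on this event, gives

$$\big(\mathbb E_P\|T_n-1\|^2\big)^{1/2}\ge\big(\sqrt{2(B-1)}-\sqrt K-o(1)\big)\sqrt{D/n}.$$

So the maximal risk at the uniform density is at least $cn^{-\alpha_s}$ for large $n$. This holds for every $s\in(1/2,1)$, which proves (i).

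*(ii)* We use penalized selection as in Birgé and Massart [4]. For $K=1$ it is essentially Rudemo's cross-validation [19]. Let $\tilde f_j$ be the histogram with $2^j$ bins. Let $T_n=\tilde f_{\hat\jmath}$, where $\hat\jmath$ maximizes $\|\tilde f_j\|^2-(1+K)2^j/n$ over $j\le j_1$.

Write $b_j=\|f-\Pi_jf\|^2$ and $Z_j=\|\tilde f_j-\Pi_jf\|$, and let $\mu_n$ be the centered empirical measure. Expanding $\|\tilde f_j\|^2$ shows that $\hat\jmath$ minimizes

$$b_j-Z_j^2+(1+K)2^j/n+2\mu_n(f-\Pi_jf).\tag{13}$$

Fix a small $\varepsilon>0$. By (6) and $2xy\le\varepsilon x^2+y^2/\varepsilon$, the last term is bounded in absolute value by $\varepsilon b_j+\zeta_j$, where $\zeta_j\ge0$ and $\mathbb E\zeta_j=O(1/n)$.

Apply Proposition 3 to the normalized indicators of the bins, with $q=\lceil B\rceil$ and $w=2B-1$. Comparing the probability that two observations share a bin with its value under independence gives

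$$\mathbb E\|S(m)\|^2\le2^j\sum_{i,i'\le m}\phi(|i-i'|)\le m2^jw.$$

Part (b) therefore yields

$$\sum_{j\le j_1}\mathbb E\big(Z_j^2-(1+\varepsilon)w2^j/n\big)_+=O(n^{-3/4}).$$

Define $\theta$ by $1+\theta=(1+K)/((1+\varepsilon)w)$. It is positive for small $\varepsilon$, because $w<1+K$. Compare (13) at $\hat\jmath$ and at a fixed $j\le j_1$. Since $\|T_n-f\|^2=b_{\hat\jmath}+Z_{\hat\jmath}^2$, we obtain

$$\min(1-\varepsilon,\theta)\,\mathbb E\|T_n-f\|^2\le(1+\varepsilon)b_j+(1+K)\frac{2^j}n-\mathbb EZ_j^2+O(n^{-3/4}).\tag{14}$$

We have $b_j\le L^22^{-2js}$ and $\alpha_s<2/3$. Choosing $2^j\asymp n^{1/(2s+1)}$ proves the rate on $\mathcal P(B)$.

For independent data, (14) holds with $w=1$. Then $\theta\ge(1-\varepsilon)/(1+\varepsilon)$ and $\mathbb EZ_j^2=(2^j-\|\Pi_jf\|^2)/n$, so

$$\mathbb E\|T_n-f\|^2\le\frac{(1+\varepsilon)^2}{1-\varepsilon}\,K\min_{j\le j_1}\big(b_j+2^j/n\big)+O(n^{-3/4}).$$

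The minimum is $O(n^{-\alpha_s})$. For large $n$ it equals the minimum over all $j$, because $2^j/n>n^{-1/2}$ when $j>j_1$. Since $\varepsilon$ is arbitrary, $(T_n)$ is $K$-efficient. ∎
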